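# Algebraic $\Sigma_k$-assignment problems in subquartic time

Claude

*Autonomous unpublished manuscript*

The $\Sigma_k$-assignment problems of an $n\times n$ matrix are solved exactly, for all $k$ together, by a randomized algorithm with expected running time $O(n^{3.9998})$. The costs may lie in any linearly ordered abelian group, or in any linearly and positively ordered, weakly cancellative commutative semigroup. Operations on costs are counted at unit cost.

## 1. Introduction

The $\Sigma_k$-assignment problem asks for an assignment whose $k$ largest costs have the least sum. It goes back to Dinic [7] and was carried over to ordered semigroups by Grygiel [10]. Her theorem says that, if $b$ is the $k$-th largest cost in an optimal assignment, then every solution of the linear assignment problem with matrix $[\max(a_{ij},b)]$ is optimal. Trying all $n^2$ values of $b$ gives her bound $O(n^5)$.

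Later methods for general $k$-sum and robust problems [3], [15], [16] also enumerate thresholds. With the flow algorithm of [6], they give time $n^{4+o(1)}$ for polynomially bounded integer costs. We know of no better bound for general $k$. Merely reading the $n^2$ matrices takes $n^4$ steps, and two consecutive matrices may differ in most of their entries.

We show that over an ordered abelian group all these linear problems can be solved together in expected time $O(n^{3.9998})$. This gives the same bound for all $n$ of the $\Sigma_k$-problems, both over groups and over the semigroups of section 2. The bound does not depend on the size of the costs. The gain in the exponent is theoretical, since it rests on the matrix product data structure of Alman and Vassilevska Williams [2].

Section 2 reduces the problem to a parametric problem over a group. Section 3 describes a pivoting method for it, using the linkage trees of [19] (see also [1], [17]) and the slope counting of [11], [20]. Section 4 uses [2] to answer minimum queries for many computations at once. The main new step is in section 5, where the pivots are found by means of such queries. The theorem and a small example conclude that section.

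## 2. Assignment problems and ordered semigroups

Let $(S,\otimes,\le)$ be a commutative semigroup with a linear order such that $a\le b$ implies $a\otimes c\le b\otimes c$. Let $A=[a_{ij}]$ be an $n\times n$ matrix over $S$. For a permutation $\pi$, let $F_k(\pi)$ be the product of the $k$ largest of the entries $a_{i\pi(i)}$. The *algebraic $\Sigma_k$-assignment problem* is to minimize $F_k$.

DEFINITION 1. $S$ is *positively ordered* if

(P) $a\le a\otimes b$ for all $a,b$,

and *weakly cancellative* if

(W) $a\otimes b=a\otimes c$ implies $b=c$ or $a\otimes b=a$.

EXAMPLES. Both conditions hold for the nonnegative reals under addition, for a chain under $\max$, and for $[0,1]$ under $a+b-ab$. We do not need the divisibility axiom that is customary for algebraic assignment problems (cf. [4], [21]).

A composition, a comparison, a subtraction in a group, and an operation on integers of $O(\log n)$ bits each count as one step. The symbol $\tilde O$ hides powers of $\log n$.

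The first proposition is a form of the ordinal decomposition (cf. [21]).

PROPOSITION 1. *Under (P) and (W), the problems for $k=1,\dots,n$ reduce in time $O(n^3)$ to the same problems for one matrix over a linearly ordered abelian group. Each operation of this group takes $O(1)$ steps.*

Proof. Write $ab$ for $a\otimes b$. For $a\le b\le c$ we have
$$ca=c\quad\Longleftrightarrow\quad ba=b\ \text{ or }\ cb=c. \tag{1}$$
Indeed, $ca=c$ gives $c(ba)=cb$, and (W) gives the right side. Conversely, $cb=c$ gives $c\le ca\le cb=c$. If $ba=b$, then $b(ca)=bc$, so $ca=c$ or $bc=b$. In the last case $c=b$ by (P), and again $ca=c$.

Put $a\sim b$ if $a=b$ or $ab\ne\max(a,b)$. By (1), this is an equivalence relation, its classes are intervals, and each idempotent forms a class by itself.

In a class without an idempotent we have $ab>\max(a,b)$, so (W) gives cancellation. Such a class is closed under products: otherwise $b(ab)=ba$ for some members $a,b$, and (W) would give $ab\in\{a,b\}$. Thus every class is a subsemigroup, and any product equals the product of those factors which lie in the highest class.

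Solve the bottleneck problem, which takes $O(n^3)$ steps, and let $C$ be the class of its optimal value. If $C$ consists of an idempotent, the permutation found is optimal for every $k$.

Otherwise $C$ embeds, as a set of positive elements, in its ordered group of differences. The elements of this group are stored as pairs. Let $\mu$ be the largest entry of $A$ in $C$. Replace the entries below $C$ by $0$ and those above $C$ by $(n+1)\mu$. Both before and after this replacement, a permutation that uses an entry above $C$ is worse than every permutation that does not. Permutations of the latter kind exist, have their largest entry in $C$, and keep their values $F_k$. ∎

From now on the entries lie in an ordered group $\Gamma$, written additively. We allow formal fractions $\gamma/h$ with positive integers $h$. All denominators and integer multipliers below are $n^{O(1)}$, so an operation on fractions takes $O(\log n)$ steps by doubling. Put
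$$g(t)=\min_\pi\sum_{i=1}^n\max(a_{i\pi(i)},t).$$
We use the threshold principle of [7], [10] in the following known form.

PROPOSITION 2. *Let $b$ minimize $g(b)-(n-k)b$ over the entries of $A$. Then any permutation attaining $g(b)$ minimizes $F_k$.*

Proof. For all $\pi$ and $t$,
$$F_k(\pi)\le\sum_i\max(a_{i\pi(i)},t)-(n-k)t,$$
with equality when $t$ is the $k$-th largest entry of $\pi$. Minimize the right side over all permutations $\pi$ and all entries $t$. ∎

## 3. Trees and pivots

Add to $A$ a column $0$ equal to column $1$. Regard the rows $I$ and the columns $J$ as the two sides of a complete bipartite graph with $m=n(n+1)$ edges. Order the edges $e_1,\dots,e_m$ so that their entries are $\theta_1\le\dots\le\theta_m$.

*Stage* $l$ is the interval $[\theta_l,\theta_{l+1}]$, and its points are called *times*. In this stage the edges $e_1,\dots,e_l$ are *light* and the others are *heavy*. The cost $c_e(t)=\max(a_e,t)$ equals $t$ on light edges and $a_e$ on heavy edges.

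DEFINITION 2. A *tree* is a spanning tree $T$ in which every row has degree 2. For a vertex $z$, root $T$ at $z$ and let $M_z$ consist of the edges joining the columns other than $z$ to their parents. The *line* of $z$ and the *slack* of an edge $ij$ are
$$L_z(t)=\sum_{e\in M_z}c_e(t),\qquad s_{ij}(t)=c_{ij}(t)+L_j(t)-L_i(t).$$
The tree is *feasible at $t$* if all slacks are nonnegative at $t$.

For $ij\in T$, the set $M_i$ is $M_j$ with the edge $ij$ added. Hence the slacks vanish on $T$, and all lines can be computed in time $O(n)$.

Let $\mathcal M_z$ be the family of edge sets with the same vertex degrees as $M_z$. These degrees are 1, except at $z$, where the degree is 2 for a row and 0 for a column. So $\mathcal M_z$ does not depend on $T$. Let $\varphi_z(t)$ be the least cost of a member of $\mathcal M_z$. In particular, $\varphi_0=g$.

PROPOSITION 3. *If $T$ is feasible at $t$, then $L_z(t)=\varphi_z(t)$ for all $z$. A tree feasible at a given $\theta_l$ can be found in time $O(n^3)$.*

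Proof. Since the degrees agree, the cost of $M\in\mathcal M_z$ is
$$L_z(t)+\sum_{e\in M}s_e(t). \tag{2}$$
This proves the first assertion.

For the second, the Hungarian method on columns $1,\dots,n$ gives a permutation $\pi$ and potentials with $u_i+v_j\le c_{ij}$, with equality on $\pi$. Put $v_0=\min_i(c_{i0}-u_i)$ and grow a subtree from column $0$ as follows.

Choose a row $i$ outside the subtree and a column $j$ inside it with least $c_{ij}-u_i-v_j$. Add this amount to $v$ and subtract it from $u$ throughout the subtree. Then attach the edges $ij$ and $i\pi(i)$. All inequalities are preserved, and equality holds on $\pi$ and on the subtree. After $n$ steps we have a tree. Its slacks are the numbers $c_{ij}-u_i-v_j$, because both vanish on a spanning tree. ∎

Within a stage, lines and slacks are affine functions with integer slopes. Let $-h_e$ be the slope of $s_e$, and let $\Phi(T)$ be the sum of the slopes of all lines. The slope of $L_z$ counts the light edges of $M_z$. Consequently
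$$0\le\Phi\le(2n+1)(n+1),\quad\text{and passing to the next stage raises $\Phi$ by at most $2n+1$.} \tag{3}$$

Let $ij\notin T$. The forest $T-i$ has two components. Let $j'$ be the neighbour of $i$ in the component containing $j$, and let $Z$ consist of $i$ and the other component. The *pivot* on $ij$ replaces $ij'$ by $ij$, and we say that it *changes* the vertices of $Z$. It is *legal* at time $\tau$ if $T$ is feasible at $\tau$, $s_{ij}(\tau)=0$ and $h_{ij}>0$.

PROPOSITION 4. *The pivot adds $s_{ij}$ to $L_z$ for $z\in Z$ and leaves the other lines unaltered. It takes time $\tilde O(|Z|)$. A legal pivot preserves feasibility at $\tau$, raises the slope of no line, and lowers $\Phi$ by at least $|Z|$.*

Proof. The new $M_z$ contains $ij$ exactly when $z\in Z$, and its other edges belong to $T$. So (2) gives the new lines, and the assertions on legal pivots follow.

To find $Z$, traverse the two components in alternate steps until one is exhausted. Finish the other traversal only if the exhausted component contains $j$. ∎

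Suppose that $T$ is feasible at $\tau$, and fix a *horizon* $b\ge\tau$ in the same stage. An edge is *violated* if $s_e(b)<0$. A violated edge has $h_e\ge1$, and its slack vanishes at time $b-\rho(e)\ge\tau$, where
$$\rho(e)=-s_e(b)/h_e .$$
Put $\rho(e)=0$ for the other edges. If no edge is violated, $T$ is feasible at $b$. Otherwise let $e$ maximize $\rho$. Then $T$ stays feasible until time $b-\rho(e)$, when the pivot on $e$ is legal.

REMARK. By (3), sweeping through all stages in this way causes $O(n^3)$ vertex changes. Keeping all edges in a heap gives a deterministic algorithm with time $\tilde O(n^4)$. To go lower, we must avoid reading all edges at a changed vertex.

## 4. Shared computation of minima

We use the following result.

FACT ([2], Theorem 3). *Let $N\ge D^{18}$. An $N\times D$ and a $D\times N$ integer matrix, with entries of absolute value $N^{O(1)}$, can be preprocessed deterministically in time $O(N^2/D^{0.063})$ so that any entry of their product can then be computed in time $O(D^{0.437})$.*

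Assume that $n$ is large, and fix
$$N=\lceil n^{0.99}\rceil,\qquad D=\lfloor N^{1/18}\rfloor,\qquad q=\lceil D^{0.063/16}\rceil,\qquad r=q^4 .$$
Then $r^4=\Theta(D^{0.063})$ and $q=\Omega(n^{0.000216})$.

The next proof combines Fredman's rearrangement of inequalities [9] with Matoušek's method of counting dominances [12]. Closely related reductions are used for real min-plus products in [2], [5]. Here we also have to exclude coordinates that are named only at query time.

PROPOSITION 5. *Two families of at most $N$ vectors in $(\Gamma\cup\{\infty\})^{n+1}$ can be preprocessed in time $\tilde O(nN^2/r^3)$ for the following queries. Given $\alpha$ from the first family, $\beta$ from the second, and a set $X$ of coordinates, find $x\notin X$ minimizing $\alpha_x+\beta_x$, or report that there is no finite value. A query takes expected time $\tilde O(n/r+|X|)$.*

Proof. Work in the lexicographic group $\mathbb Z\times\Gamma\times\mathbb Z$. Represent $\infty$ by $(1,0,0)$, and add $(0,0,x)$ to every $\beta_x$. We may then assume that all entries are finite and that no query has ties.

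Put $d=\lfloor D^{0.4685}\rfloor$. Divide the coordinates into *blocks* of size $d$, and the blocks into *sections* of $r$ blocks; the last block and section may be smaller. For each coordinate $x$ and each block $B$ in its section, we prepare access to the counts
$$C_{x,B}(\alpha,\beta)=\#\{y\in B:\ \alpha_y-\alpha_x<\beta_x-\beta_y\}.$$
This is the number of coordinates in $B$ that are better than $x$.

For each $y\in B$, sort together all values $\alpha_y-\alpha_x$ and $\beta_x-\beta_y$, putting the $\beta$-values first in a tie. Cut the list into $\lfloor D/d\rfloor$ nearly equal buckets. There are $O(N^2d^2/D)=O(N^2/r^4)$ triples $(y,\alpha,\beta)$ whose two values share a bucket. Enumerate them and store their contributions to the counts in a search tree.

The rest of a count is an inner product of two 0–1 vectors indexed by the at most $D$ pairs $(y,u)$. The first vector indicates that the value of $\alpha$ lies in bucket $u$, and the second that the value of $\beta$ lies in a later bucket. By the Fact, after time $\tilde O(N^2/r^4)$ each count is available in time $\tilde O(D^{0.437})=\tilde O(d/r^2)$. There are $O(nr)$ pairs $(x,B)$, which gives the preprocessing bound.

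To answer a query, treat each section separately. Visit those of its blocks which are not contained in $X$ in a fresh random order, keeping the best coordinate $x\notin X$ found so far. Scan the first block. For each later block $B$, obtain $C_{x,B}(\alpha,\beta)$ and subtract the contribution of $X\cap B$, computed directly. Scan $B$ only if the result is positive.

A block is thus scanned only if it beats all earlier blocks of its section, which happens $O(\log r)$ times per section in expectation. Over all sections, the scans cost $\tilde O(n/r)$, the counts $\tilde O(n/r^2)$, and the corrections $\tilde O(|X|)$. Return the best of the winners of the sections. ∎

DEFINITION 3. A *process* is a computation which keeps vectors $w$, indexed by $I$ or by $J$, and may use the following *vector operations*:

(i) create a vector with all entries $\infty$, or assign a value to one entry;

(ii) given a stage and a vertex $z$ on the opposite side, find $x$ minimizing $w_x$ over the light edges $zx$;

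(iii) with the same data, find $x$ minimizing $a_{zx}+w_x$ over the heavy edges $zx$.

Ties are broken by index, and nothing is returned if there is no finite value. An operation may depend on earlier answers.

PROPOSITION 6. *Suppose that each of $N$ independent processes makes at most $U$ vector operations. Then they can be run together so that these operations take expected total time $\tilde O(n^2r+NUn/r)$.*

Proof. List the edges at each vertex $z$ in the order $e_1,\dots,e_m$, and cut the list into $r$ nearly equal pieces. For each cut, including the two ends, form two vectors. The *prefix vector* is $0$ before the cut and $\infty$ after it. The *suffix vector* is $\infty$ before the cut and $a_{zx}$ after it. Vectors indexed by $I$ are padded to length $n+1$. Building these $O(nr)$ fixed vectors takes time $\tilde O(n^2r)$. Divide them into $O(nr/N)$ families of size at most $N$.

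We rebuild lazily, as is usual in dynamic matrix algorithms (cf. [18]). After every $\lceil n/r\rceil$ assignments to a vector, its process submits a copy of that vector and waits. When all unfinished processes are waiting, apply Proposition 5 to the submitted copies and to each fixed family. Then resume the processes.

One such batch costs $\tilde O(n^2N/r^2)$. It serves every unfinished process, so there are at most $Ur/n$ batches. Their total cost is $\tilde O(NUn/r)$.

For an operation (ii) or (iii), let $X$ be the set of entries of $w$ assigned since its latest copy. The light edges at $z$ form an initial segment of the list. Inspect directly the coordinates in $X$ and those in the piece where this segment ends. All other relevant coordinates are covered by one query of Proposition 5, with a prefix or suffix vector, the copy of $w$, and the excluded set $X$. If no copy exists yet, only the assigned entries need be inspected. The expected cost is $\tilde O(n/r)$. ∎

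## 5. The algorithm

Vector operations minimize sums, whereas the next pivot is determined by the ratio $\rho$. Small denominators $h_e$ can be treated one value at a time. We shall show that an edge with a large denominator interferes only when the slope of its row is bound to fall considerably.

Put $K=\lceil n/q\rceil$. Stage $l$ is divided into *rounds*. A round starts with a tree $T_0$ feasible at a time $\tau_0$ of the stage. Its task is to reach, by legal pivots, a tree which is feasible at $\theta_{l+1}$ or which satisfies
$$\Phi(T)\le\Phi(T_0)-K. \tag{4}$$

A round consists of several *trial runs* and at most one *final run*. Each run has a horizon $b$, a current time $\tau\le b$, and a current tree feasible at $\tau$. In a trial run rows may become *flagged*; initially none is. The *priority* of an edge $e=ij$ is
$$p(e)=\begin{cases}-s_e(b)/\min(h_e,q)&\text{in a trial run, if $e$ is violated and $i$ is not flagged,}\\ \rho(e)&\text{in all other cases.}\end{cases}$$
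Thus $p(e)\ge\rho(e)$ always. A run proceeds as follows.

Step 1. Find an edge $e=ij$ of largest priority.

Step 2. If $p(e)=0$, put $\tau:=b$ and stop. The run *arrives*.

Step 3. If $p(e)=\rho(e)$, put $\tau:=b-\rho(e)$ and pivot on $e$. If (4) now holds, stop; the run *succeeds*. If (4) fails, go to Step 1.

Step 4. If $p(e)>\rho(e)$, flag row $i$. If $\lceil K/q\rceil$ rows are now flagged, stop; the run *overflows*. If fewer are flagged, go to Step 1.

The pivot in Step 3 is legal, because there $e$ also maximizes $\rho$. Every run stops, because each pivot lowers $\Phi$ and no row is flagged twice.

PROPOSITION 7. *Suppose that a trial run from $T_0$ with horizon $b$ overflows. Then (4) holds for every tree which is obtained from $T_0$ by legal pivots and is feasible at $b$.*

Proof. Let $L^*_z$ be the lines of such a tree. Consider the moment of the trial run at which the edge $e=ij$ causes $i$ to be flagged. Let $L_z$ be the lines at that moment, and put $V=-s_e(b)$ and $\bar\rho=\max\rho$. Since $p(e)>\rho(e)$, we have $p(e)=V/q$, and hence $0<\bar\rho\le V/q$.

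The set $M_j\cup\{ij\}$ belongs to $\mathcal M_i$, and the current tree is feasible at $b-\bar\rho$. By Proposition 3,
$$L_i^*(b)=\varphi_i(b)\le c_{ij}(b)+L_j(b)=L_i(b)-V,$$
$$L_i^*(b-\bar\rho)\ge\varphi_i(b-\bar\rho)=L_i(b-\bar\rho).$$
So the slope of $L_i^*$ is smaller than that of $L_i$ by at least $V/\bar\rho\ge q$. Legal pivots raise the slope of no line. Summing over the flagged rows gives (4). ∎

For an edge $zx$, define with the lines of $T_0$
$$f_{zx}=c_{zx}+L_x\ \text{ if $x$ is a column},\qquad f_{zx}=c_{zx}-L_x\ \text{ if $x$ is a row}.$$
A *triple* $(z,x,x')$ consists of a vertex and two vertices on the opposite side. If $f_{zx}$ and $f_{zx'}$ have different slopes, the time at which they agree is the *crossing time* of the triple.

The round is now carried out as follows. The search over sampled crossing times is in the spirit of [13], [14].

Step A. Make a trial run from $(T_0,\tau_0)$ with horizon $\theta_{l+1}$. Unless it overflows, end the round with its result.

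Step B. Draw $\lceil n^2/q^2\rceil$ triples uniformly and independently. Form the sorted list consisting of $\tau_0$, $\theta_{l+1}$ and the distinct sampled crossing times between them.

Step C. Bisect this list, making each trial run afresh from $(T_0,\tau_0)$. Maintain a lower horizon at which the run arrives, initially $\tau_0$, and an upper horizon at which it overflows, initially $\theta_{l+1}$. If some run succeeds, end the round with its result. Otherwise we obtain such horizons $b^-<b^+$ that are consecutive in the list.

Step D. Make a final run with horizon $b^+$, starting at time $b^-$ from the tree that arrived there. End the round with its result.

The final run flags no rows, and by Proposition 7 it cannot arrive before (4) holds. Hence it succeeds, and the round always performs its task.

It remains to implement Step 1. Call a vertex *changed* if it was changed by one of the pivots leading from $T_0$ to the current tree. Until (4) holds, these pivots have caused fewer than $K$ vertex changes, counted with repetitions.

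During a run, let $J^*$ be the set of changed columns. We also keep a growing set $I^*$ that contains all changed or flagged rows. The sets $I\setminus I^*$ and $J\setminus J^*$ are the *pools*. A *search from $z$* finds an edge of largest priority between $z$ and the opposite pool, if that pool is nonempty.

PROPOSITION 8. *A run can be carried out with one initial search from each row, $O(K)$ further searches, and additional time $\tilde O(n+K^2)$. Throughout, $|I^*|+|J^*|=O(K)$.*

Proof. Initially $I^*$ consists of the changed rows. Each row makes a search at the start, and again whenever it is changed or flagged. It stores the edge found, with the priority of this edge at that moment as its *key*.

Each column of $J^*$ makes a search at the start or on entering $J^*$, and the row found is put into $I^*$. The column searches again whenever it is changed, or the row last found is changed or flagged. After a pivot or a flag, the lines and the two sets are updated before these searches are made.

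A row is found by at most one column search, since it then leaves the pool. So each change or flag causes $O(1)$ searches. This gives the bounds on the number of searches and on the two sets.

Keep the keys in one heap, and the edges of $I^*\times J^*$ with their current priorities in another. A change, a flag, or an addition to $I^*$ affects $O(K)$ entries. The heaps and the pivots therefore take time $\tilde O(n+K^2)$.

The edge found by a column $j\in J^*$ stays at least as good as all edges from $j$ to the row pool until $j$ searches again. Hence the top edge $e'$ of the second heap has the largest priority in all of $I\times J^*$.

We claim that the priority of a stored edge $ij$ never falls below its key. Until row $i$ searches again, this priority is affected only by pivots which change $j$ but not $i$. Let $e_0$ be the edge of such a pivot, and assume $p(ij)>0$, since otherwise there is nothing to prove. By Proposition 4, the numerator of $p(ij)$ grows by $\rho(e_0)h_{e_0}$, and its denominator grows by at most $h_{e_0}$. Since $\rho(e_0)=p(e_0)\ge p(ij)$, the quotient does not fall. This proves the claim.

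The key of a row bounds the priorities of all its edges to the column pool. So if no key exceeds $p(e')$, then $e'$ has the largest priority. Otherwise, or if $J^*$ is empty, take the stored edge with the largest key. By the claim its column is not in $J^*$. Its priority therefore equals its key, and is the largest. ∎

PROPOSITION 9. *A round uses $\tilde O(nq^2)$ vector operations in the worst case, and additional expected time $\tilde O(n^2/q^2)$.*

Proof. A vertex $x$ in a pool still has its line from $T_0$. Hence $s_{zx}-f_{zx}$ is the same affine function for all $x$ in the pool opposite to $z$. We use three methods of search.

(a) *Envelopes.* This method serves a single vertex $z$ whose edges have priority $\rho$. Divide the opposite pool into $O(n/q)$ parts of size at most $q$. For each part, store the lower envelope of the functions $f_{zx}$, and rebuild it when the part loses a vertex. Construction and maintenance cost $\tilde O(n+Kq)=\tilde O(n)$ during a run.

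The least slack from $z$ to a part is a concave function which is nonnegative at $\tau$. If it is negative at $b$, bisection finds the segment on which it first becomes negative, and thus an edge of largest $\rho$ in the part. If not, all priorities in the part are zero. A search costs $\tilde O(n/q)$.

(b) *Trial runs.* Flagged rows use (a). For the other searches, give each pool vertex $x$ the value $L_x(b)$ if it is a column and $-L_x(b)$ if it is a row. For each pool, keep one vector holding all these values. For each possible slope, keep another vector holding only the values of the vertices whose lines have that slope. All other entries are $\infty$. Setting up and maintaining these vectors takes $O(n)$ operations.

Given $z$, the value of $h_{zx}$ and the type of $zx$ (light or heavy) determine the slope of $L_x$. So for each $h=1,\dots,q$ and each type, one operation finds an edge of least slack at $b$ among the edges of that type with $h_{zx}=h$. Two more operations find an edge of least slack at $b$ over the whole pool.

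One of these $2q+2$ candidates has the largest priority. Indeed, an edge with $1\le h_e\le q$ is no better than the candidate of its class. A violated edge with $h_e>q$ has priority $-s_e(b)/q$, so it is no better than the edge of least slack.

By Proposition 8, a trial run thus uses $O(nq)$ vector operations. Its additional time is
$$\tilde O\big(nq+K^2+(K/q)n+K(n/q)\big)=\tilde O(n^2/q^2).$$
A round has $O(\log n)$ trial runs.

(c) *The final run.* Here we use two sorted lists, as in the threshold method of [8]. A pool with at most $q^2$ vertices is inspected directly. For larger pools, keep vectors as in (b) for the whole pool, at both times $b^-$ and $b^+$.

In a search from $z$, find a set $P^-$ of $q^2$ pool vertices with the smallest values $f_{zx}(b^-)$, and likewise a set $P^+$ for $b^+$. This takes $O(q^2)$ operations: repeatedly find the minimum and set its entry to $\infty$, and restore the entries afterwards. Let $\mu^-$ and $\mu^+$ be the largest values in the two lists.

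Suppose that some $x\in P^-\cup P^+$ satisfies both $f_{zx}(b^-)\le\mu^-$ and $f_{zx}(b^+)\le\mu^+$. Then $s_{zx}\le s_{zy}$ on $[b^-,b^+]$ for every pool vertex $y\notin P^-\cup P^+$. As $\tau\ge b^-$, this gives $\rho(zx)\ge\rho(zy)$. It therefore suffices to inspect $P^-\cup P^+$.

If there is no such $x$, call $z$ *exceptional* and use (a) for it from now on. In this case, for all $x\in P^-$ and $x'\in P^+$,
$$f_{zx}(b^-)\le\mu^-<f_{zx'}(b^-),\qquad f_{zx'}(b^+)\le\mu^+<f_{zx}(b^+).$$
So $q^4$ triples with first vertex $z$ have their crossing times strictly between $b^-$ and $b^+$. If $\Lambda$ is the total number of triples with crossing times in this open interval, there are at most $\Lambda/q^4$ exceptional vertices.

Let $\nu=O(n^3)$ be the number of all triples. Order those that have a crossing time by this time; the order depends only on $T_0$ and the stage. If $\Lambda\ge u$, then Step B missed some $u$ consecutive triples. This has probability at most
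$$\nu\exp\big(-un^2/(q^2\nu)\big).$$
Hence the expectation of $\Lambda$ is $O(nq^2\log n)$, and the expected number of exceptional vertices is $\tilde O(n/q^2)$.

The envelopes of these vertices, together with the first search in each, cost $\tilde O(n^2/q^2)$ in expectation. The $O(K)$ further searches in envelopes cost $\tilde O(Kn/q)=\tilde O(n^2/q^2)$. The heaps and Step B obey the same bound. Finally, the run makes $O(n)$ searches and hence $O(nq^2)$ vector operations. ∎

We can now prove the main result.

THEOREM. *Let $A$ be an $n\times n$ matrix over a linearly ordered abelian group, or over a linearly ordered commutative semigroup satisfying (P) and (W). There is a randomized algorithm which always finds, for every $k=1,\dots,n$, a permutation minimizing $F_k$, and whose expected total running time is $O(n^{3.9998})$. In the group case it also solves, within this time, all the linear assignment problems with matrices $[\max(a_{ij},b)]$, where $b$ ranges over the entries of $A$.*

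Proof. By Proposition 1 it suffices to treat groups. Divide the stages among $N$ processes, giving each $O(n^2/N)$ consecutive stages. Each process finds its first tree by Proposition 3, at a total cost of $O(Nn^3)$. It then passes through its stages by rounds, and records $M_0$ at every $\theta_l$. By Proposition 3, this matching attains $g(\theta_l)$.

By (3), the total decrease of $\Phi$ within one process is $O(n^2+n^3/N)=O(n^3/N)$. Every round finishes a stage or lowers $\Phi$ by at least $K$. So each process makes $O(n^2q/N)$ rounds, whatever the random choices.

By Proposition 9, each process makes at most $U=\tilde O(n^3q^3/N)$ vector operations. By Proposition 6, the operations of all processes take expected time
$$\tilde O(n^2r+n^4q^3/r)=\tilde O(n^4/q).$$
The remaining work of the $O(n^2q)$ rounds takes expected time $\tilde O(n^2q\cdot n^2/q^2)=\tilde O(n^4/q)$.

Recording the matchings and applying Proposition 2 for every $k$ takes time $\tilde O(n^3)$. The total is $O(n^{3.99})+\tilde O(n^4/q)$, which is $O(n^{3.9998})$ because $q=\Omega(n^{0.000216})$. ∎

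**Example**

The following matrix of reals illustrates the pivots:
$$A=\begin{bmatrix}1&4\\5&7\end{bmatrix}.$$
On the interval $[1,4]$, the two rows have costs $(t,t,4)$ and $(5,5,7)$ in columns $0,1,2$. The tree $\{(1,0),(1,1),(2,1),(2,2)\}$ is feasible at $t=1$. Its column lines are $t+7$, $t+7$, $t+5$ and its row lines are $2t+7$, $t+12$, so $\Phi=6$.

The edge $(1,2)$ has slack $2-t$ and replaces $(1,1)$ at $t=2$. This changes row 1 and column 0. The edge $(2,0)$ then has slack $2-t$ and replaces $(2,2)$, which changes row 2 and column 1. The new tree has $L_0=9$ and $\Phi=2$, and is feasible at $t=4$.

At the entries $1,4,5,7$, the values of $g$ are $8,9,10,14$. Proposition 2 gives $\min F_2=8$, attained by the identity, and $\min F_1=9-4=5$, attained by the transposition.
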